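# Can a Contaminated Corpus Be Repaired? A Sharp Threshold at One Sixth under Contaminated Recursive Training

Claude

*Autonomous unpublished manuscript*

## Abstract

In contaminated recursive training, a generative model is repeatedly refit to a growing pool in which a fraction $\alpha$ of the arrivals is real. For root-$n$ learners and $\alpha<1/2$, Wang, Niu and Li (2026) bound the error after $t$ iterations by $t^{-\alpha}$. We ask whether any estimator can extract more from the resulting unordered pool. For the Gaussian location model in any fixed dimension, we determine the optimal rate for every $\alpha$. If $\alpha>1/6$, the recursively trained model is asymptotically minimax, including the constant. If $\alpha<1/6$, the optimal rate in probability is $t^{-(1/2-\alpha)}$, attained by an explicit correction. The optimal exponent is therefore neither monotone nor continuous: it jumps from $1/6$ to $1/3$ as real data become scarcer. The correction also works for Poisson, exponential and general location models. For the empirical distribution, whose model class is convex, we prove that $t^{-\alpha}$ cannot be improved for any $\alpha<1/2$.

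## 1 Introduction

Outputs of generative models accumulate in the corpora on which their successors are trained. Wang, Niu and Li (2026) model this as contaminated recursive training (CRT). Each iteration adds real and synthetic samples to a common pool, in proportions $\alpha$ and $1-\alpha$, and the model is refit to the whole pool. For a learner with rate $n^{-p}$ on clean data, they obtain the bound $t^{-\min\{p,\alpha\}}$, up to a logarithm. They describe the regime $\alpha<p$ as data-limited.

An upper bound for a learner does not show that the data are the limitation. The pool still contains order $t$ independent real samples, and a statistician who receives it need not reuse the method that contaminated it. This raises a question: *given the pool, without source labels or time stamps, how far can any estimator improve on $t^{-\alpha}$?*

We answer this question for every $\alpha$ when the learner fits a Gaussian mean, so that $p=1/2$.

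| Real-data fraction | Recursively trained model | Best estimator from the pool |
|---|---|---|
| $0<\alpha<1/6$ | $t^{-\alpha}$ | $t^{-(1/2-\alpha)}$ |
| $1/6\le\alpha<1/2$ | $t^{-\alpha}$ | $t^{-\alpha}$ |
| $\alpha=1/2$ | $\sqrt{\log t/t}$ | $\sqrt{\log t/t}$ |
| $\alpha>1/2$ | $t^{-1/2}$ | $t^{-1/2}$ |

For example, suppose one real sample arrives per iteration. With five synthetic samples beside it, no estimator beats $t^{-1/6}$. With six, the rate $t^{-5/14}$ is attainable. Adding synthetic data can thus make the pool asymptotically more informative.

The reason is that the pool records the learner's drift. If the current model has error $\delta\approx t^{-\alpha}$, its predecessors erred in the same direction by larger amounts. Their samples give the pool an excess variance of order $\delta^2$, which reveals the size of the error, and a skewness of order $\delta^3$, which reveals its sign. The skewness exceeds the sampling noise $t^{-1/2}$ exactly when $\alpha<1/6$. Our main task is to prove that no other feature of these dependent samples reveals the sign.

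Section 2 discusses earlier work. Section 3 defines the problem and gives a lower bound for a convex class. Section 4 constructs the correction, and Section 5 states the matching lower bounds. The proofs are in the Appendix.

## 2 Previous Work

Three lines of work are relevant: rates for particular learners, minimax theory with time stamps, and inference from mixtures.

Training only on synthetic data causes collapse (Shumailov et al., 2024), while accumulating data can keep the error bounded (Gerstgrasser et al., 2024). With fresh real data, Amin et al. (2026) and Turgeman and Tirer (2026) compute the error of the pooled sample mean in close variants of CRT. The middle column of our table is known from their work. Hardt (2026) obtains the exponent $\alpha$ at the population level. The martingale behind these rates is familiar from the elephant random walk (Baur and Bertoin, 2016; Bercu, 2018). None of these results bounds the error of other estimators applied to the same pool.

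Kanabar and Gastpar (2026a,b) prove minimax bounds for recursive estimation of discrete distributions. Their estimators know which batch each sample belongs to, and a fixed $\alpha>0$ then costs only a constant factor. The improved weightings of Amin et al. (2026) also use this information.

For independent samples, comparing moments is the standard route to minimax rates for Gaussian mixtures. The rate $n^{-1/6}$ for two components also comes from a third moment (Heinrich and Kahn, 2018; Wu and Yang, 2020). Han and Niles-Weed (2024) compare shuffled independent samples with i.i.d. samples from their average. We use both tools, after first removing the dependence created by retraining.

To our knowledge, the optimal rate from the unordered CRT pool has not been determined before, and the threshold $1/6$ is new.

## 3 Estimation from a Contaminated Pool

We first recall the training scheme of Wang, Niu and Li (2026).

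**Definition 3.1 (CRT).** Fix integers $m_1,m_2\ge1$, and set $m=m_1+m_2$ and $\alpha=m_1/m$. At iteration $0$, draw $m_1$ independent samples from the target $\mathbb P_0$. At iteration $t\ge1$, draw $m_1$ samples from $\mathbb P_0$ and $m_2$ samples from $\widehat{\mathbb P}_{t-1}$, independently given the past. The *pool* $\mathcal D_t$ is the multiset of all
$$n=n_t=m(t+\alpha)$$
samples drawn so far. The learner applied to $\mathcal D_t$ returns $\widehat{\mathbb P}_t$.

**Definition 3.2 (Pool estimator).** A pool estimator is any measurable, possibly randomized, function of $\mathcal D_t$. It may use knowledge of $t,m_1,m_2$ and the learner. Its output does not enter the training loop.

**Comparison to estimation with time stamps.** An estimator that knows the arrival times can recompute every past model and subtract its expected contribution, as in Kanabar and Gastpar (2026a). For the mean estimation problems below, this gives error of order $t^{-1/2}$ for every $\alpha$. Our lower bounds therefore measure the cost of losing the order of the data.

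Throughout, $m_1,m_2$ and the dimension $d$ are fixed while $t\to\infty$. Constants $c,C>0$ may depend on them and may change between occurrences.

Wang, Niu and Li assume a convex class of distributions and a convex metric. A basic instance is the class of all distributions on $[0,1]$, with the Wasserstein distance $W_1$ and the empirical distribution as learner.

**Theorem 3.3 (No improvement on a convex class).** *Let $\widehat{\mathbb P}_j$ be the empirical distribution of $\mathcal D_j$, and let $\mathbb P_0=\mathrm{Bernoulli}(\theta)$. For every $t\ge1$, every $r>0$ and every pool estimator $\widetilde{\mathbb P}$,*
$$\inf_{\theta\in[1/4,3/4]}\Pr\nolimits_\theta\big\{W_1(\widetilde{\mathbb P},\mathbb P_0)\le r\,t^{-\alpha}\big\}\le Cr .$$

For $\alpha<1/2$, the learner itself has expected error $O(t^{-\alpha})$ on this class. Here the slow rate is a limitation of the data, however small $\alpha$ is.

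## 4 Moment Correction under Heavy Contamination

When the model class is not convex, a mixture of past models can lie outside it. The departure carries information about the learner's error. Two assumptions make this usable.

**Assumption 1 (Mean-matching learner).** The set $\Theta\subseteq\mathbb R^d$ is convex. For $\vartheta\in\Theta$, the distribution $G_\vartheta$ on $\Theta$ has mean $\vartheta$ and satisfies $\mathbb E_\vartheta|Z-\vartheta|^4\le C(1+|\vartheta|^4)$. The target $\mathbb P_0=G_\theta$ is not a point mass. The learner returns $G_{\hat\theta_t}$, where $\hat\theta_t$ is the mean of $\mathcal D_t$.

**Assumption 2 (Estimable powers of the mean).** For $k=2,3$ there is a symmetric-tensor-valued function $h_k$ with $\mathbb E_\vartheta h_k(Z)=\vartheta^{\otimes k}$, and $\mathbb E_\vartheta|h_k(Z)|^2$ is bounded on bounded subsets of $\Theta$.

Both assumptions hold for Poisson models, exponential models, binomial models with at least three trials, and nondegenerate location families with six finite moments. For instance, $h_2(z)=z(z-1)$ and $h_3(z)=z(z-1)(z-2)$ in the Poisson case. Assumption 2 fails for every convex family with more than one member, because expectations are affine under mixing and $\vartheta^{\otimes2}$ is not.

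**Definition 4.1 (Moment correction).** Let $\alpha<1/4$. Put $h_1(z)=z$ and $H_k(x)=n^{-1}\sum_{z\in\mathcal D_t}\langle h_k(z),x^{\otimes k}\rangle$. Define symmetric tensors $\widehat C_2,\widehat C_3$ by
$$\langle\widehat C_2,x^{\otimes2}\rangle=H_2(x)-H_1(x)^2,\qquad \langle\widehat C_3,x^{\otimes3}\rangle=H_3(x)-3H_1(x)H_2(x)+2H_1(x)^3 .$$
Let $\lambda$ be the largest eigenvalue of $\widehat C_2$. Choose a corresponding unit eigenvector $u$ with $\langle\widehat C_3,u^{\otimes3}\rangle\ge0$, and set
$$\tilde\theta_t^{\pm}=\hat\theta_t\pm\sqrt{\frac{1-2\alpha}{\alpha}\max\{\lambda,0\}}\;u .$$

For $G_\vartheta=N(\vartheta,I_d)$, the $h_k$ are Hermite polynomials. Then $\widehat C_2$ is the sample covariance minus $I_d$, and $\widehat C_3$ is the sample third central moment.

**Theorem 4.2 (Rate of the moment correction).** *Suppose Assumptions 1 and 2 hold.*

1. *If $\alpha<1/4$, then $\min_\pm|\tilde\theta_t^\pm-\theta|=O_P(t^{-(1/2-\alpha)})$.*
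2. *If $\alpha<1/6$, then $|\tilde\theta_t^+-\theta|=O_P(t^{-(1/2-\alpha)})$.*
3. *There is a pool estimator that does not use $\alpha$ and has error $O_P(t^{-(1/2-2\alpha)})$ for every $\alpha<1/6$.*

At $\alpha=0.1$, the learner has error of order $t^{-0.1}$. The correction achieves $t^{-0.4}$, or $t^{-0.3}$ if $\alpha$ is unknown. For $1/6\le\alpha<1/4$, the theorem provides two candidates, one of which is very accurate. We next show that, in the Gaussian model, no estimator can reliably tell which.

## 5 Optimal Rates under Gaussian CRT

Let $G_\vartheta=N(\vartheta,I_d)$. Then $\hat\theta_t-\theta\sim N(0,\sigma_t^2I_d)$, where $\sigma_t$ has the order given in the middle column of the table in Section 1.

**Theorem 5.1 (Minimax rate from the pool).** *Define*
$$r_t=\begin{cases}t^{-(1/2-\alpha)},&\alpha<1/6,\\ t^{-\alpha},&1/6\le\alpha<1/2,\\ \sqrt{\log t/t},&\alpha=1/2,\\ t^{-1/2},&\alpha>1/2.\end{cases}$$

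1. *Some pool estimator has error $O_P(r_t)$, uniformly in $\theta\in\mathbb R^d$. Conversely, there is $c>0$ such that, for all large $t$,*
$$\inf_{\tilde\theta}\sup_{\theta\in[0,1]^d}\Pr\nolimits_\theta\{|\tilde\theta-\theta|\ge c\,r_t\}\ge c .$$
2. *If $\alpha>1/6$, then for every $q\ge1$,*
$$\inf_{\tilde\theta}\sup_{\theta\in[0,1]^d}\mathbb E_\theta|\tilde\theta-\theta|^q=(1+o(1))\,\mathbb E|\hat\theta_t-\theta|^q .$$

*Both infima range over all pool estimators.*

Above one sixth, even a constant-factor improvement in risk is impossible. Below it, the improvement is polynomial and Definition 4.1 attains the best rate. The same statements hold for estimating $\mathbb P_0$ in $W_1$, since $W_1$ dominates the distance between means and equals it within the model.

The ambiguity between the two candidates makes a small amount of verified data valuable.

**Corollary 5.2 (Verified samples).** *Let $1/6<\alpha<1/4$, and give the estimator $k_t$ additional independent samples known to come from $\mathbb P_0$. If $k_t/t^{2\alpha}\to0$, part 2 of Theorem 5.1 still holds. If $k_t/t^{2\alpha}\to\infty$, error $O_P(t^{-(1/2-\alpha)})$ is attainable.*

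For example, take $\alpha=0.2$ and $k_t=\lceil t^{0.4}\log t\rceil$. Either source alone supports the exponent $0.2$, while together they support $0.3$.

## 6 Discussion and Future Work

Whether the rate $t^{-\alpha}$ can be improved from the pool depends on the model class. For the empirical distribution it cannot. For a Gaussian mean it can exactly when $\alpha<1/6$. These lower bounds concern pools produced by the stated learners. Redesigning the learner inside the loop is a different problem.

Three limitations suggest further work. First, the correction applies to many families, but the lower bound at $1/6$ is proved only for Gaussians with known covariance. It would be useful to find the thresholds for other exponential families and for growing dimension.

Second, the results are asymptotic. The correction helps only once the skewness exceeds its sampling error, which can take many iterations, especially near $\alpha=1/6$. It also relies on a correctly specified model.

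Third, the discontinuity concerns rates in probability. For $\alpha<1/6$, rare runs with an unusually small drift still hide its sign. Appendix E shows that they force $\sup_\theta\mathbb E_\theta|\tilde\theta-\theta|^q\ge c\,t^{-q/6-d(1/6-\alpha)}$. We do not determine the minimax expected loss in that range.

# Appendix

Appendix A describes the learner's trajectory. Appendices B and C prove Theorems 3.3 and 4.2. Appendix D shows that shuffling hides weak Gaussian dependence, and Appendix E uses this to prove the results of Section 5.

We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_*$ for the nuclear norm. All lower bounds are bounds on Bayes risks, so it suffices to prove them for nonrandomized estimators.

## A The Learner's Trajectory

Number the samples $Z_1,Z_2,\dots$ in order of arrival, and let $\mathcal F_j$ be the history through iteration $j$. For a sample $i$ from iteration $j$, let $\vartheta_i=\theta$ if it is real and $\vartheta_i=\hat\theta_{j-1}$ if it is synthetic. Let $\eta_j$ be the sum of $Z_i-\vartheta_i$ over iteration $j$, and put $e_j=\hat\theta_j-\theta$.

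Since $n_{j-1}+m_2=mj$, we have $e_j=\frac{j}{j+\alpha}e_{j-1}+\eta_j/n_j$. Hence
$$e_j=a_jU_j,\qquad U_j=\sum_{l=0}^jc_l\eta_l,\qquad a_j=\prod_{l=1}^j\frac l{l+\alpha},\qquad c_l=\frac1{a_ln_l}.\tag{1}$$
Here $U_j$ is a martingale, $a_j=\Gamma(1+\alpha)j^{-\alpha}(1+O(1/j))$, and $c_l\asymp(l+1)^{\alpha-1}$. Define
$$\tau_j=m_1c_0^2+m\sum_{l=1}^jc_l^2,\qquad \sigma_j^2=a_j^2\tau_j .$$
In the Gaussian model, $e_j\sim N(0,\sigma_j^2I_d)$. Summing the series gives $\sigma_j^2\asymp j^{-2\alpha}$ for $\alpha<1/2$, $\sigma_j^2\asymp\log j/j$ for $\alpha=1/2$, and $\sigma_j^2\asymp1/j$ for $\alpha>1/2$.

**Lemma A.1 (Persistent drift).** *Under Assumption 1 with $\alpha<1/2$, there is a random vector $V$, almost surely nonzero, such that $j^\alpha e_j\to V$ almost surely and $\mathbb E|e_j-Vj^{-\alpha}|^2\le C/j$. The constant may depend on $\theta$.*

*Proof.* Assumption 1 gives $\mathbb E[|\eta_l|^4\mid\mathcal F_{l-1}]\le C(1+|e_{l-1}|^4)$. Apply
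$$|x+y|^4\le|x|^4+4|x|^2\langle x,y\rangle+C(|x|^2|y|^2+|y|^4)$$
to the recursion for $e_l$. The linear term has conditional mean zero, so
$$\mathbb E[1+|e_l|^4\mid\mathcal F_{l-1}]\le(1+C/l^2)(1+|e_{l-1}|^4).$$
Therefore $\mathbb E[|\eta_l|^4\mid\mathcal F_j]\le C(1+|e_j|^4)$ for all $l>j$.

Put $s_j=\sum_{l>j}c_l^2\asymp j^{2\alpha-1}$. By the inequalities of Burkholder and Minkowski, $U_j$ converges almost surely and in $L^4$ to a limit $U$, and
$$\mathbb E[|U-U_j|^4\mid\mathcal F_j]\le C(1+|e_j|^4)s_j^2 .$$
With $V=\Gamma(1+\alpha)U$, this proves both convergence claims.

The real samples have positive variance, so $\mathbb E[|U-U_j|^2\mid\mathcal F_j]\ge cs_j$. By Cauchy–Schwarz,
$$\Pr(U\ne0\mid\mathcal F_j)\ge\frac{\mathbb E[|U|^2\mid\mathcal F_j]^2}{\mathbb E[|U|^4\mid\mathcal F_j]}\ge\frac{(|U_j|^2+cs_j)^2}{8|U_j|^4+C(1+|e_j|^4)s_j^2}\ge\frac{c}{1+|e_j|^4}.$$
The left side tends almost surely to $1\{U\neq0\}$, and $e_j\to0$. Thus $U\ne0$ almost surely. ∎

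## B Convex Class: Proof of Theorem 3.3

Let $S_j$ be the number of ones in $\mathcal D_j$, and let $\pi_j=\max_s\Pr_\theta(S_j=s)$. We show that $\pi_t\le Ct^{\alpha-1}$, uniformly in $\theta\in[1/4,3/4]$.

Let $S'$ be $S_j$ plus the number of synthetic ones at iteration $j+1$. The new real samples are independent of $S'$, so $\pi_{j+1}\le\max_k\Pr(S'=k)$. Put $b_l(x)=\binom{m_2}{l}x^l(1-x)^{m_2-l}$. Since $\sum_lb_l(x)=1$ and $\sum_l l\,b_l'(x)=m_2$, Taylor expansion at $k/n_j$ gives, for $m_2\le k\le n_j$,
$$\Pr(S'=k)\le\pi_j\sum_{l=0}^{m_2}b_l\Big(\frac{k-l}{n_j}\Big)\le\pi_j\Big(1-\frac{m_2}{n_j}+\frac C{n_j^2}\Big).$$
For any other $k$, the event $S'=k$ requires the real samples in $\mathcal D_j$ to contain fewer than $m_2$ ones or fewer than $m_2$ zeros. This has probability at most $Ce^{-cj}$. Hence
$$\pi_{j+1}\le\Big(1-\frac{1-\alpha}j+\frac C{j^2}\Big)\pi_j+Ce^{-cj},$$
so $j^{1-\alpha}\pi_j$ is bounded.

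The pool is determined by $S_t$. Write $g(S_t)$ for the mean of $\widetilde{\mathbb P}$, so that $W_1(\widetilde{\mathbb P},\mathbb P_0)\ge|g(S_t)-\theta|$. Then
$$\int_{1/4}^{3/4}\Pr\nolimits_\theta\{|g(S_t)-\theta|\le rt^{-\alpha}\}\,d\theta\le\sum_{s=0}^n2rt^{-\alpha}\cdot Ct^{\alpha-1}\le Cr .\qquad∎$$

For the matching upper bound, take any target on $[0,1]$ and apply (1) to the indicators $1\{Z_i\le x\}$. The empirical distribution function has mean squared error at most $\sigma_t^2/4$ at each $x$. Integrating over $x$ gives $\mathbb EW_1(\widehat{\mathbb P}_t,\mathbb P_0)\le\sigma_t/2$.

## C Moment Correction: Proof of Theorem 4.2

Let $\alpha<1/4$ and $\delta=Vt^{-\alpha}$. By Lemma A.1, $e_t=\delta+O_P(t^{-1/2})$ and $1/|\delta|=O_P(t^\alpha)$.

**Step 1: Moments of the pool.** For $k\le3$ and fixed $R$, the sum $\sum_{i\le n}(h_k(Z_i)-\vartheta_i^{\otimes k})1\{|\vartheta_i|\le R\}$ is a martingale with second moment at most $C_Rn$. Since $\sup_i|\vartheta_i|<\infty$ almost surely,
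$$\frac1n\sum_ih_k(Z_i)=\frac1n\sum_i\vartheta_i^{\otimes k}+O_P(t^{-1/2}).$$
Thus $\widehat C_k$ is the $k$th central moment of the list $(\vartheta_i)_{i\le n}$, up to $O_P(t^{-1/2})$. Lemma A.1 gives $t^{-1}\sum_{1\le j<t}\mathbb E|e_j-Vj^{-\alpha}|\le Ct^{-1/2}$ and $\sup_j|e_j|<\infty$ almost surely. Therefore
$$\frac1n\sum_i(\vartheta_i-\theta)^{\otimes k}=\frac{1-\alpha}{t+\alpha}\sum_{j=0}^{t-1}e_j^{\otimes k}=\frac{1-\alpha}{1-k\alpha}\,\delta^{\otimes k}+O_P(t^{-1/2}).$$
Passing to central moments yields
$$\widehat C_k=\kappa_k\delta^{\otimes k}+O_P(t^{-1/2}),\qquad \kappa_2=\frac\alpha{1-2\alpha},\qquad\kappa_3=-\frac{\alpha(1-5\alpha)}{(1-2\alpha)(1-3\alpha)}.\tag{2}$$

**Step 2: Size and axis of the drift.** By Weyl's inequality, $\lambda=\kappa_2|\delta|^2(1+O_P(t^{2\alpha-1/2}))$. The equation $\lambda u=\widehat C_2u$ shows that the component of $u$ orthogonal to $\delta$ is $O_P(t^{2\alpha-1/2})$. Therefore
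$$\sqrt{\max\{\lambda,0\}/\kappa_2}\;u=\operatorname{sign}(\langle u,\delta\rangle)\,\delta+O_P(t^{\alpha-1/2}).$$
This proves part 1.

**Step 3: Sign of the drift.** Let $\alpha<1/6$. By (2),
$$\langle\widehat C_3,u^{\otimes3}\rangle=\kappa_3\langle u,\delta\rangle^3\big(1+O_P(t^{3\alpha-1/2})\big).$$
The left side is nonnegative and $\kappa_3<0$. Hence $\langle u,\delta\rangle<0$ with probability tending to one, which proves part 2.

**Step 4: Unknown $\alpha$.** The preceding estimates give
$$\frac{\langle\widehat C_3,u^{\otimes3}\rangle^2}{\lambda^3}=\frac{1-2\alpha}{\alpha}\Big(\frac{1-5\alpha}{1-3\alpha}\Big)^2+O_P(t^{3\alpha-1/2}).$$
The function of $\alpha$ on the right maps $(0,1/5)$ onto $(0,\infty)$ with strictly negative derivative. Inverting it gives $\hat\alpha=\alpha+O_P(t^{3\alpha-1/2})$; we set $\hat\alpha=1/6$ if the left side is undefined or not positive. Using $\hat\alpha$ in $\tilde\theta_t^+$ adds an error $|\delta|\,O_P(t^{3\alpha-1/2})=O_P(t^{2\alpha-1/2})$. ∎

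## D Shuffling Dependent Gaussian Samples

Let $\mathcal N(\mu,\Sigma)$ denote the law of an $n\times d$ Gaussian matrix with mean $\mu$ and independent columns of covariance $\Sigma$. A single subscript on a matrix denotes a row. Put $\Pi=I-\mathbf 1\mathbf 1^\top/n$.

Call $f$ a *test* if it takes values in $[0,1]$ and is invariant under permutations of the rows. Let $\Delta(P,P')=\sup_f|\mathbb E_Pf-\mathbb E_{P'}f|$, with the supremum over tests. This is the total variation distance between the laws of the multisets of rows.

We use the Gaussian Poincaré inequality: if $Z\sim\mathcal N(\mu,\Sigma)$, then $\operatorname{Var}T(Z)\le\|\Sigma\|\,\mathbb E|\nabla T(Z)|^2$.

**Lemma D.1 (Centered shifts are hard to see).** *Let $L\ge1$, $0<\varepsilon\le1/(4L)$ and $L^{-1}I\preceq\Sigma\preceq LI$. Suppose every row of $\mu$ and of $B=\Sigma^{-1}-I$ has norm at most $\varepsilon$. If $Z\sim\mathcal N(\mu,\Sigma)$, $u\in\mathbb R^{n\times d}$ satisfies $\mathbf 1^\top u=0$, and $f$ is a test, then*
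$$\Big|\frac{d}{ds}\mathbb Ef(Z+su)\Big|_{s=0}\le CL^3\varepsilon|u|,$$
*where $C$ depends only on $d$.*

*Proof.* **Step 1: Reduction to pairs.** The derivative equals $\mathbb E[f(Z)\langle u,\psi\rangle]$, where $\psi=\Sigma^{-1}(Z-\mu)$. Since $\mathbf 1^\top u=0$,
$$\sum_{i<k}\langle u_i-u_k,\psi_i-\psi_k\rangle=n\langle u,\psi\rangle .$$
A uniformly random collection of $\lfloor n/2\rfloor$ disjoint pairs contains each pair with the same probability, which is at least $1/n$. It therefore suffices to bound
$$\mathbb E\Big[f(Z)\sum_g\langle w_g,\psi^\top v_g\rangle\Big]\tag{3}$$
for a fixed collection of disjoint pairs $g=(i,k)$. Here $v_g\in\mathbb R^n$ has entries $1$ at $i$, $-1$ at $k$ and $0$ elsewhere, and $w_g=u^\top v_g$. We have $\sum_g|w_g|^2\le2|u|^2$. Disjointness also gives, for any vectors $z_g$,
$$\Big|\sum_gv_gz_g^\top\Big|^2=2\sum_g|z_g|^2.\tag{4}$$

**Step 2: Averaging over a swap.** Fix a pair and drop its subscript. Put $D=Z^\top v$, $Z^\perp=Z-\frac12vD^\top$ and $\omega=\frac12v^\top\Sigma^{-1}v$. Given $Z^\perp$, the density of $D$ is proportional to $\exp(-\omega|D|^2/4+\langle b,D\rangle)$, where $b=-\frac12(Z^\perp-\mu)^\top\Sigma^{-1}v$. Direct substitution gives
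$$\psi^\top v=\omega D-2b,\qquad 2b=(\omega-1)D+\mu^\top v-(Z-\mu)^\top Bv.\tag{5}$$
Swapping the two rows preserves $f$ and $Z^\perp$ and changes the sign of $D$. The conditional mean of $D$ given $Z^\perp$ and $\{D,-D\}$ is $D\tanh\langle b,D\rangle$. Applying this to each term shows that (3) equals $\mathbb E[fT]$, where
$$T=\sum_gF_g(D_g,b_g),\qquad F(D,b)=\omega\langle w,D\rangle\tanh\langle b,D\rangle-2\langle w,b\rangle .$$
Taking $f=1$ shows that $\mathbb ET=0$. By the Poincaré inequality, $|\mathbb E[fT]|\le\sqrt L\,\|\nabla T\|_{L^2}$.

**Step 3: The gradient.** Let $F^D$ and $F^b$ be the two partial gradients of $F$. By (5),
$$\nabla T=\sum_gv_g\Big(F_g^D+\frac{\omega_g-1}2F_g^b\Big)^{\!\top}-\frac12B\sum_gv_g(F_g^b)^\top.$$
The hypotheses give $|Bv|\le2\varepsilon$, $|\omega-1|\le2\varepsilon$ and $|\mathbb ED|\le2\varepsilon$. Since $\Sigma=I-\Sigma B$, the covariance $(v^\top\Sigma v)I_d$ of $D$ satisfies $|v^\top\Sigma v-2|\le3L\varepsilon$. Consequently $\|D\|_{L^8}\le C$, and (5) gives $\|b\|_{L^8}\le CL\varepsilon$. Differentiating $F$ gives
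$$|F^D|\le3|w||b||D|,\qquad F^b=\omega\langle w,D\rangle\operatorname{sech}^2(\langle b,D\rangle)D-2w .$$
Put $y=\langle w,D\rangle D-\mathbb E[\langle w,D\rangle D]$. The subtracted mean is within $CL\varepsilon|w|$ of $2w$. Using $1-\operatorname{sech}^2s\le|s|$ and Hölder's inequality,
$$\|F^D\|_{L^2}+\|(\omega-1)F^b\|_{L^2}+\|F^b-y\|_{L^2}\le CL\varepsilon|w| .$$
Let $Y=\sum_gBv_gy_g^\top$. By (4) and $\|B\|\le L$, we obtain $\|\nabla T+Y/2\|_{L^2}\le CL^2\varepsilon|u|$.

Finally, $Y$ has mean zero and $y_g$ is a function of $D_g$ alone. Applying the Poincaré inequality to each entry of $Y$, and using (4) for its gradient, gives
$$\mathbb E|Y|^2\le2L\sum_g|Bv_g|^2\,\mathbb E|\nabla_Dy_g|^2\le CL\varepsilon^2|u|^2 .$$
Thus $\|\nabla T\|_{L^2}\le CL^2\varepsilon|u|$, which proves the lemma. ∎

**Lemma D.2 (Removing the dependence).** *Fix $C_0>0$ and $\gamma\in(0,1/2)$, and let $L=\log^7n$. Suppose that*
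$$\Sigma\mathbf 1=\mathbf 1,\qquad L^{-1}I\preceq\Sigma\preceq LI,\qquad\|\Sigma-I\|_*\le L,\qquad\Sigma_{ii}\le C_0,\qquad|\mu_i|\le C_0i^{-\gamma}.$$
*Then $\Delta(\mathcal N(\mu,\Sigma),\mathcal N(\mu,I))\to0$ as $n\to\infty$, uniformly over such $\mu$ and $\Sigma$.*

*Proof.* Put $K=\Sigma-I$. Let $\mathcal B$ be the set of indices with $|K_i|>L^{-12}$ or $|\mu_i|>L^{-12}$. Since $|K|\le L$, its cardinality $\#\mathcal B$ is at most a fixed power of $\log n$.

**Step 1: Hiding the rows in $\mathcal B$.** We hide these rows among independent ones, an idea familiar from privacy amplification by shuffling (Balle et al., 2019).

Let $Z\sim\mathcal N(\mu,\Sigma)$. Obtain $Z^S$ by replacing the rows in a set $S$ with fresh standard Gaussian rows. If $Q$ is the coordinate projection onto $S^c$, then $Z^S\sim\mathcal N(Q\mu,I+QKQ)$. This covariance also has its spectrum in $[1/L,L]$.

We have $\sum_i(|K_i|^2+|\mu_i|^2)\le Cn^{1-2\gamma}$. Hence there is a set $J$ of $N=\lceil n^\gamma\rceil$ indices outside $\mathcal B$ over which this sum is at most $Cn^{-\gamma}$. The means and covariances of $Z$ and $Z^J$ then differ by at most $Cn^{-\gamma/2}$ in Euclidean norm. The formula for Gaussian relative entropy and Pinsker's inequality give
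$$\mathrm{TV}(Z,Z^J)\le CLn^{-\gamma/2}.$$
By data processing, the same bound holds for $\mathrm{TV}(Z^{\mathcal B},Z^{J\cup\mathcal B})$.

Now let $S\supseteq J$ and $i\in\mathcal B\setminus S$. Condition on the rows of $Z^S$ outside $J\cup\{i\}$. Row $i$ is conditionally Gaussian with covariance at least $I_d/L$. Its density $\ell$ relative to $N(0,I_d)$ therefore satisfies $\ell(z)\le L^{d/2}e^{|z|^2/2}$.

After a random permutation, the rows in $J\cup\{i\}$ have density $(N+1)^{-1}\sum_k\ell(z_k)$ relative to independent standard Gaussians. Split $\ell$ according to whether $\ell\le\sqrt N$. The bounded part has variance at most $\sqrt N$, and the other part has mean equal to the conditional probability that $\ell(Z_i)>\sqrt N$. Averaging over the conditioning gives
$$\Delta(Z^S,Z^{S\cup\{i\}})\le N^{-1/4}+\Pr\{|Z_i|^2>\log N-d\log L\}\le Cn^{-c},$$
because $Z_i$ has bounded mean and variance. Replacing the rows of $\mathcal B$ one at a time, we conclude that $\Delta(Z,Z^{\mathcal B})\to0$. The same argument, with the same sets, applies to $\mathcal N(\mu,I)$.

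**Step 2: A common convolution.** Let $Q$ now project onto $\mathcal B^c$, and put $\tilde\mu=Q\mu$ and $\tilde K=QKQ$. It remains to compare $\mathcal N(\tilde\mu,I+\tilde K)$ with $\mathcal N(\tilde\mu,I)$. Split $\tilde K=K_+-K_-$ into its positive and negative parts. Then
$$\mathcal N(\tilde\mu,I+\tilde K)*\mathcal N(0,K_-)=\mathcal N(\tilde\mu,I)*\mathcal N(0,K_+).$$
It suffices to show that each convolution moves its first factor by $o(1)$ in $\Delta$.

The rows of $\tilde\mu$ and $\tilde K$ have norm at most $L^{-12}$, and $\|\tilde K\|_*\le L$. Since $K\mathbf 1=0$, we also have $|\tilde K\mathbf 1|\le L\sqrt{\#\mathcal B}$. Let $\zeta\sim\mathcal N(0,K_\pm)$. Because $x^\top K_\pm x\le|\tilde Kx|$ for unit vectors $x$, each entry of $\zeta$ has variance at most $L^{-12}$, and
$$\mathbb E|(I-\Pi)\zeta|^2\le dL\sqrt{\#\mathcal B/n}.$$
Also $\mathbb E|\zeta|^2\le dL$. Thus, with probability $1-o(1)$,
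$$\max_i|\zeta_i|\le L^{-6}\log n,\qquad|\zeta|\le L,\qquad|(I-\Pi)\zeta|\le n^{-1/5}.$$

Fix such a $\zeta$ and put $u=\Pi\zeta$. For large $n$ and $0\le s\le1$, every row of $\tilde\mu+su$ has norm at most $L^{-5}$. So does every row of $(I+\tilde K)^{-1}-I=-\tilde K(I+\tilde K)^{-1}$. Integrate Lemma D.1 over $s$ with $\varepsilon=L^{-5}$. For either covariance, the shift by $u$ costs at most $C/L$ in $\Delta$. The remaining shift by $(I-\Pi)\zeta$ costs at most $\sqrt L\,n^{-1/5}$ in total variation. Averaging over $\zeta$ completes the proof. ∎

## E Gaussian CRT: Proofs of Theorem 5.1 and Corollary 5.2

Give $\theta$ the uniform prior on $[0,1]^d$. The normalized error $X=e_t/\sigma_t$ is standard Gaussian. Let $\Lambda_x$ be the conditional law of the pool given $X=x$, and put $\gamma=\min\{\alpha,3/10\}$.

**Lemma E.1 (What the pool reveals about the error).** *For each $R\ge1$, uniformly over $|x|,|x'|\le R$,*
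$$\mathrm{TV}(\Lambda_x,\Lambda_{-x})\le C_R\,n^{1/2-3\gamma}|x|^3+o(1),\tag{6}$$
$$\mathrm{TV}(\Lambda_x,\Lambda_{x'})\le C_R\,n^{1/2-2\gamma}|x-x'|+o(1).\tag{7}$$

*Proof.* **Step 1: The conditional law.** Let $Z$ be the matrix whose $i$th row is the $i$th sample minus $\theta$. It is independent of $\theta$ and satisfies $(I-M)Z=\xi$, with $\xi\sim\mathcal N(0,I)$. Row $i$ of $M$ is zero for a real sample. For a synthetic sample from iteration $j$, its first $n_{j-1}$ entries equal $1/n_{j-1}$ and the rest are zero.

Let $Z^*=\Pi Z+n^{-1/2}\mathbf 1G^\top$, where $G\sim N(0,I_d)$ is independent of everything else. Conditioning on $X$ fixes $(I-\Pi)Z$, so it restricts the precision matrix $(I-M)^\top(I-M)$ to $\mathbf 1^\perp$. Hence, given $X=x$,
$$Z^*\sim\mathcal N(\nu x^\top,\Sigma),\qquad\Sigma^{-1}=I+B,\qquad B=\Pi(M^\top M-M-M^\top)\Pi,$$
for a deterministic $\nu\in\mathbb R^n$ with $\sum_i\nu_i=0$.

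**Step 2: The hypotheses of Lemma D.2.** In this step, variances and covariances refer to a single column. Clearly $\Sigma\mathbf 1=\mathbf 1$ and $\Sigma_{ii}\le\operatorname{Var}Z_i+1/n\le C$.

For a sample $i$ from iteration $j$, we have $\nu_i=\operatorname{Cov}(Z_i-e_t,e_t)/\sigma_t$. By (1) and Cauchy–Schwarz,
$$|\nu_i|\le c_j/\sqrt{\tau_t}+\sigma_{j-1}+\sigma_t,$$
with the middle term absent for real samples. Now $c_j/\sqrt{\tau_t}\le1/(n_j\sigma_j)\le C(j+1)^{-1/2}$, $\sigma_j\le C(j+1)^{-\gamma}$ and $i\le m(j+1)$. Therefore
$$|\nu_i|\le Ci^{-\gamma}.\tag{8}$$

Next, (1) gives
$$\operatorname{Var}(e_j\mid e_t)\le a_j^2\min\{\tau_j,\tau_t-\tau_j\}\le\frac{C\log n}{j+1}.$$
Here we use the second term of the minimum when $\alpha<1/2$ and the first otherwise. Since $Z=\xi+MZ$,
$$\|\Sigma\|\le3+2m_2\sum_{j<t}\operatorname{Var}(e_j\mid e_t)\le C\log^2n .$$

To bound $\|M\|_*$, let $\mathsf C$ be the $n\times n$ matrix with entries $\mathsf C_{lk}=l^{-1}1\{k\le l\}$. Each nonzero row of $M$ is a row of $\mathsf C$, and each is used at most $m_2$ times. Thus $\|M\|_*\le\sqrt{m_2}\,\|\mathsf C\|_*$. Decomposing $\{1,\dots,l\}$ according to the binary digits of $l$ partitions the nonzero entries of $\mathsf C$ into the blocks
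$$(2h+1)2^r\le l<(2h+2)2^r,\qquad 2h\,2^r<k\le(2h+1)2^r .$$
Each block has rank one and norm at most $1/(2h+1)$. Summing over $0\le r\le\log_2n$ and $0\le h\le n$ gives $\|M\|_*\le C\log^2n$.

It follows that $\|B\|_*\le C\log^4n$, so $\|\Sigma^{-1}\|\le C\log^4n$ and $\|\Sigma-I\|_*=\|\Sigma B\|_*\le C\log^6n$. Lemma D.2 now gives, uniformly over $|x|\le R$,
$$\Delta\big(\mathcal N(\nu x^\top,\Sigma),\,\mathcal N(\nu x^\top,I)\big)\to0.\tag{9}$$

**Step 3: Passing to i.i.d. samples.** We use the following result of Han and Niles-Weed (2024, Section 1.2). Let $p_1,\dots,p_n$ be densities with average $\bar p$. The matrix $A_{ik}=n^{-1}\int p_ip_k/\bar p$ has eigenvalues $1=\lambda_1\ge\dots\ge\lambda_n\ge0$. If $\lambda_2<1$ and $P$ is the law of a uniformly permuted draw from $\bigotimes_ip_i$, then
$$1+\chi^2(P\,\|\,\bar p^{\otimes n})\le\prod_{i\ge2}(1-\lambda_i)^{-1}.$$
In particular, the divergence tends to zero whenever $\operatorname{tr}A\to1$.

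Let $\phi$ be the standard Gaussian density. Take $p_i=\phi(\cdot-\nu_ix)$, and call their average $f_x$. By (8) and $3\gamma<1$, the moments $s_k=n^{-1}\sum_i\nu_i^k$ satisfy
$$s_1=0,\qquad s_2\le Cn^{-2\gamma},\qquad|s_k|\le C^kn^{-3\gamma}\quad(k\ge3).\tag{10}$$
Jensen's inequality gives $f_x\ge e^{-s_2|x|^2/2}\phi$. Therefore
$$1\le\operatorname{tr}A\le e^{s_2R^2/2}\,\frac1n\sum_ie^{\nu_i^2R^2}\to1 .$$
Together with (9), this proves that $\Delta(\mathcal N(\nu x^\top,\Sigma),f_x^{\otimes n})\to0$ uniformly.

The pool is determined by its mean and the multiset of rows of $\Pi Z=\Pi Z^*$. Given $X=x$, the mean $\theta+\sigma_tx$ is independent of $Z^*$. Its law is within $\sqrt d\,R\sigma_t=o(1)$ of the prior in total variation. Hence
$$\mathrm{TV}(\Lambda_x,\Lambda_{x'})\le\mathrm{TV}(f_x^{\otimes n},f_{x'}^{\otimes n})+o(1)\le\sqrt{n\,\chi^2(f_x\|f_{x'})}+o(1).$$

**Step 4: Comparing moments.** Use $f_{x'}\ge c_R\phi$ and the identity $\int\phi(z-a)\phi(z-b)/\phi(z)\,dz=e^{\langle a,b\rangle}$. Expanding the exponential gives
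$$\chi^2(f_x\|f_{x'})\le C_R\int\frac{(f_x-f_{x'})^2}\phi=C_R\sum_{k\ge2}\frac{s_k^2}{k!}\,\big|x^{\otimes k}-(x')^{\otimes k}\big|^2 .$$
For $x'=-x$ the even terms vanish, and (10) bounds the sum by $C_Rn^{-6\gamma}|x|^6$. This proves (6). In general $|x^{\otimes k}-(x')^{\otimes k}|\le kR^{k-1}|x-x'|$, so the sum is at most $C_Rn^{-4\gamma}|x-x'|^2$. This proves (7). ∎

*Proof of Theorem 5.1.* The upper bounds are attained by $\tilde\theta_t^+$ for $\alpha<1/6$ and by $\hat\theta_t$ otherwise. Both are translation equivariant, so their error laws do not depend on $\theta$.

For the lower bounds, take any pool estimator $\tilde\theta$ and put $\hat x=(\hat\theta_t-\tilde\theta)/\sigma_t$. This is a function of the pool, and $\tilde\theta-\theta=\sigma_t(X-\hat x)$. We bound its risk under the uniform prior.

**Part 2.** By convexity, $|\hat x-x|^q+|\hat x+x|^q\ge2|x|^q$. Integrate this against the common part of $\Lambda_x$ and $\Lambda_{-x}$, and use the symmetry of $\phi$. We obtain
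$$\mathbb E|X-\hat x|^q\ge\int_{|x|\le R}|x|^q\big(1-\mathrm{TV}(\Lambda_x,\Lambda_{-x})\big)\phi(x)\,dx.\tag{11}$$
If $\alpha>1/6$, then $3\gamma>1/2$, and the distance tends to zero by (6). Letting $t\to\infty$ and then $R\to\infty$ gives $\liminf_t\inf_{\tilde\theta}\mathbb E|X-\hat x|^q\ge\mathbb E|X|^q$, as required.

**Part 1, $\alpha\ge1/6$.** By (6), there is a small $c_0>0$ such that $\mathrm{TV}(\Lambda_x,\Lambda_{-x})\le1/2$ for $|x|\le2c_0$ and large $t$. For $c_0\le|x|\le2c_0$, it follows that
$$\Lambda_x\{|\hat x-x|\ge c_0\}+\Lambda_{-x}\{|\hat x+x|\ge c_0\}\ge\tfrac12 .$$
Integrating over this shell gives $\Pr\{|\tilde\theta-\theta|\ge c_0\sigma_t\}\ge c$. In this range $\sigma_t\asymp r_t$.

**Part 1, $\alpha<1/6$.** Fix a vector $h$ of length $2c_0n^{2\alpha-1/2}$. For small $c_0$ and large $t$, (7) gives $\mathrm{TV}(\Lambda_x,\Lambda_{x+h})\le1/2$ whenever $|x|\le1/2$. Hence
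$$\Lambda_x\{|\hat x-x|\ge|h|/2\}+\Lambda_{x+h}\{|\hat x-x-h|\ge|h|/2\}\ge\tfrac12 .$$
Integrate over $|x|\le1/2$. Since $\phi$ is bounded below on the unit ball, $\Pr\{|X-\hat x|\ge|h|/2\}\ge c$. Finally, $\sigma_t|h|\asymp t^{\alpha-1/2}=r_t$. ∎

For the claim in Section 6, let $\alpha<1/6$ and restrict (11) to $|x|\le c_0n^{\alpha-1/6}$. There the distance is at most $1/2$ by (6). This gives $\mathbb E|\tilde\theta-\theta|^q\ge c\,t^{-q/6-d(1/6-\alpha)}$.

*Proof of Corollary 5.2.* Given $X=x$, the verified samples minus $\hat\theta_t$ are i.i.d. $N(-\sigma_tx,I_d)$ and independent of the pool. Observing them adds at most $\sqrt{k_t}\,\sigma_t|x|$ to the right side of (6). If $k_t=o(t^{2\alpha})$, this term vanishes and the proof of part 2 is unchanged.

If $k_t/t^{2\alpha}\to\infty$, the mean of the verified samples has error $o_P(t^{-\alpha})$. By Appendix C, the candidates $\tilde\theta_t^\pm$ are $2|V|t^{-\alpha}(1+o_P(1))$ apart, and one has error $O_P(t^{\alpha-1/2})=o_P(t^{-\alpha})$. With probability tending to one, that candidate is the one closer to the verified mean. ∎
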